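# A Black-box Reduction for Non-stationary Partial Monitoring with an Unknown Number of Switches

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the regret of every finite partial monitoring game against action sequences with an unknown number $S$ of constant segments. Against an oblivious adversary, a single algorithm attains $\widetilde O(\sqrt{ST})$ in locally observable games and $\widetilde O(S^{1/3}T^{2/3})$ in the other globally observable games, for all $S$ at once. These rates are optimal up to logarithmic factors, even when $S$ is known and the outcomes are piecewise i.i.d. The result follows from a general reduction that turns static regret $Cn^\alpha$ into switching regret $\widetilde O(CS^{1-\alpha}T^\alpha)$. The reduction does not need to observe its losses, only to compare pairs of actions. It also gives $\widetilde O(d\sqrt{ST})$ regret for adversarial linear bandits and $\widetilde O(\mathrm{poly}(d)\sqrt{ST})$ regret for adversarial convex bandits, without knowledge of $S$.

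## 1 Introduction

In partial monitoring, a learner chooses an action, incurs a loss that it may never see, and receives a signal. The model includes multi-armed bandits, apple tasting, label-efficient prediction and posted pricing. Its central result is a classification: against the best fixed action, the minimax regret of a finite game has order $0$, $\sqrt T$, $T^{2/3}$ or $T$ [1, 2].

A fixed action is a weak benchmark in a changing environment. The standard alternative is the best action sequence with $S$ constant segments. Algorithms for this benchmark usually forget old data at a rate tuned to $S$ [3, 4], which the learner rarely knows.

For stochastic bandits, change detection removes the need for tuning [5, 6, 7]. Two obstacles prevent a direct extension. First, the general reduction of Wei and Luo [7] tests observed rewards against optimistic estimates, and partial monitoring supplies no observed rewards. Second, against an adversary, a detected change does not justify a restart. The losses may change in every round while the benchmark stays fixed.

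We use a different restart rule. Short randomized experiments try to outperform a static learner, and the algorithm restarts only after they have earned enough to cancel the static regret since the previous restart. Our results are as follows.

- We give a reduction, PAYBACK, from static regret to switching regret. It uses the static algorithm as a black box and does not take $S$ as input.
- We extend the classification of finite games to switching regret. In every game, not knowing $S$ costs at most a polylogarithmic factor.
- We obtain prior-free dynamic regret bounds for stochastic partial monitoring, in terms of both the number of changes of the best action and the total variation.
- We obtain the optimal dependence on $S$ and $T$, without knowing $S$, for adversarial linear and convex bandits.

### 1.1 Related Work

**Partial Monitoring.** Bartók et al. [1] classified finite games under a non-degeneracy condition, which Lattimore and Szepesvári [2] removed. See [8, Chapter 37] for an account. Kirschner et al. [9] study observability in linear games through the geometry of the action set, a viewpoint we use in Section 5. These results concern a fixed comparator.

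**Non-stationary Stochastic Bandits.** Random exploration at multiple time scales, combined with restarts, was developed in [5, 6, 7]. Our doubling stages and dyadic schedule follow this work. Wang [10] extends the reduction of [7] to bandit algorithms with high-probability static guarantees. These bounds depend on changes in the loss distribution. For multi-armed bandits, it suffices to count changes of the best arm [11, 12].

**Adversarial Switching Regret.** Exp3.S is nearly optimal for multi-armed bandits when $S$ is known [4]. Optimality for all $S$ at once is impossible against an adaptive adversary [13]. Qian and Wei [14] obtain optimal static and dynamic regret together, for deterministic losses and a known number of switches. Zhang [15] treats unknown $S$ for multi-armed bandits with an oblivious adversary, and we claim nothing new for that special case. Two ideas from this line of work reappear here: negative static regret can pay for exploration, and it can be collected by randomized subroutines on short intervals.

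## 2 Problem Statement

A game has an action set $\mathcal A$, an outcome set $\mathcal Z$, a loss $\ell:\mathcal A\times\mathcal Z\to[0,1]$ and signal distributions $\Phi(a,z)$. The learner knows the game and the horizon $T$. An oblivious adversary fixes outcomes $z_1,\dots,z_T$ in advance. In round $t$, the learner plays $x_t\in\mathcal A$ and sees only a fresh sample from $\Phi(x_t,z_t)$. We write $\ell_t(a)=\ell(a,z_t)$.

Let $\Pi\subseteq\mathcal A$ be a set of comparator actions. The *switching regret* is
$$
\mathrm{Reg}_T(S)=\sup_{u_1,\dots,u_T}\ \mathbb E\sum_{t=1}^T\big(\ell_t(x_t)-\ell_t(u_t)\big),
$$
where the supremum is over sequences in $\Pi$ with at most $S$ constant segments.

Fix $\alpha\in[1/2,1)$ and $C\ge2$, and let $R(n)=Cn^\alpha$. The constant $C$ may depend on the game and on $T$. The reduction has two requirements, which Section 5 verifies for every learnable finite game.

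**Assumption 1 (Base algorithm).** An algorithm BASE proposes, before each of its rounds, a *recommendation* $b_t\in\Pi$ and a *training action* $a_t\in\mathcal A$. It then receives the signal of $a_t$. For every $n\le T$, every fixed outcome sequence and every $u\in\Pi$,
$$
\mathbb E\max_{0\le m\le n}\sum_{t\le m}\big(\ell_t(b_t)-\ell_t(u)\big)\le R(n),\tag{1}
$$
$$
\mathbb E\max_{0\le m\le n}\sum_{t\le m}\big(\ell_t(a_t)-\ell_t(b_t)\big)\le R(n).\tag{2}
$$

**Assumption 2 (Comparison).** For all $b,b'\in\Pi$ and $1\le N\le T$, a one-round randomized procedure $\mathrm{COMPARE}(b,b',N)$ plays an action $x$ and returns a number $Y$. For every outcome $z$,
$$
\mathbb EY=\ell(b,z)-\ell(b',z),\qquad |Y|\le\frac{R(N)^2}{N},\qquad \mathbb EY^2\le\frac{R(N)^2}{N},
$$
$$
\mathbb E\,\ell(x,z)\le\frac{\ell(b,z)+\ell(b',z)}2+\frac{R(N)}N .
$$

Assumption 2 always holds under bandit feedback. Play $b$ or $b'$ with equal probability, and return $2\ell(b,z)$ or $-2\ell(b',z)$ respectively.

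### 2.1 Preliminaries and Notations

**Finite Games.** A game is *finite* if $\mathcal A$ and $\mathcal Z$ are finite and the signals are deterministic. Write $\boldsymbol\ell_a=\ell(a,\cdot)\in\mathbb R^{\mathcal Z}$. The *cell* $\mathcal C_a$ is the set of outcome distributions under which $a$ is optimal. An action is *Pareto optimal* if its cell has dimension $|\mathcal Z|-1$. Two Pareto optimal actions $a,a'$ are *neighbors* if $\mathcal C_a\cap\mathcal C_{a'}$ has dimension $|\mathcal Z|-2$.

The game is *globally observable* if every pair of neighbors admits a function $f$ with
$$
\sum_{c\in\mathcal A}f(c,\Phi(c,z))=\ell(a,z)-\ell(a',z)\quad\text{for all }z.\tag{3}
$$
It is *locally observable* if $f(c,\cdot)$ can always be taken to vanish unless $\mathcal C_a\cap\mathcal C_{a'}\subseteq\mathcal C_c$. It is *trivial* if one action is optimal for every outcome.

**Other Notations.** Let $J=\lfloor\log_2T\rfloor+1$ and $\Lambda=21J^2$. The *dyadic blocks* of an interval of length $2^j$ are the interval itself and those obtained by repeated halving. A copy of BASE keeps its pending pair $(b,a)$ until it is *trained*, meaning that $a$ is played and the copy receives the signal.

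## 3 Main Result

**Theorem 3.1.** *Under Assumptions 1 and 2, PAYBACK satisfies*
$$
\mathrm{Reg}_T(S)\le c\,J^8\,C\,S^{1-\alpha}T^\alpha
$$
*for every outcome sequence and all $1\le S\le T$, where $c$ is a universal constant.*

For finite games, neither assumption needs to be imposed. Trivial games have zero regret, and the next theorem covers all others.

**Theorem 3.2.** *Consider a non-trivial finite game, with all actions allowed as comparators. Let $\alpha=1/2$ if it is locally observable, $\alpha=2/3$ if it is globally but not locally observable, and $\alpha=1$ otherwise. The following hold with constants depending only on the game.*

1. *One algorithm has $\mathrm{Reg}_T(S)=\widetilde O(S^{1-\alpha}T^\alpha)$ for every outcome sequence and all $S\le T$.*
2. *If $T/S$ exceeds a constant, every algorithm has $\mathrm{Reg}_T(S)=\Omega(S^{1-\alpha}T^\alpha)$ on some outcome sequence, even if it knows $S$.*

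Now suppose that the outcomes are independent with distributions $\theta_1,\dots,\theta_T$, and let $\bar\ell_t(a)=\langle\boldsymbol\ell_a,\theta_t\rangle$. The *dynamic regret* is $\mathbb E\sum_t(\bar\ell_t(x_t)-\min_a\bar\ell_t(a))$. Let $L$ be the number of constant segments of $(\theta_t)$. Let $S^\star\le L$ be the smallest number of segments in a sequence of optimal actions, and let $V=\sum_t\|\bar\ell_{t+1}-\bar\ell_t\|_\infty$.

**Corollary 3.3.** *Without knowing $L$, $S^\star$ or $V$, the same algorithm has dynamic regret*
$$
\widetilde O\big(\min\{\sqrt{S^\star T},\ V^{1/3}T^{2/3}+\sqrt T\}\big)
$$
*in locally observable games, and*
$$
\widetilde O\big(\min\{(S^\star)^{1/3}T^{2/3},\ V^{1/4}T^{3/4}+T^{2/3}\}\big)
$$
*in globally observable games. When $T/L$ exceeds a constant, the minimax dynamic regret over environments with at most $L$ segments is $\widetilde\Theta(L^{1-\alpha}T^\alpha)$, whether or not $L$ is known.*

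**Relation to Previous Work.** To our knowledge, optimal prior-free bounds were not known for general finite games, even with piecewise i.i.d. outcomes. Table 1 also lists the consequences for bandits, proved in Section 5.2. A bound in $S$ is stronger than the same bound in $L$, since $L$ can equal $T$ while the best action never changes. Rumi et al. [18] adapt to $S$ in linear bandits whose actions are unconstrained. Our result allows any compact action set.

*Table 1: Regret bounds up to logarithmic factors.*

| Setting | Algorithm | Regret | Restriction |
|---|---|---|---|
| Finite games | [1, 2] | $T^\alpha$ | $S=1$ |
| | **PAYBACK** | $S^{1-\alpha}T^\alpha$ | |
| Linear bandits | MASTER [7] | $d\sqrt{LT}$ | stochastic losses |
| | Luo et al. [16] | $\sqrt{dST}$ | known $S$; $\ell_p$ balls, $1<p\le2$ |
| | **PAYBACK** | $d\sqrt{ST}$ | |
| Convex bandits | Liu et al. [17] | $\mathrm{poly}(d)\sqrt{ST}$ | known $S$ |
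| | **PAYBACK** | $\mathrm{poly}(d)\sqrt{ST}$ | |

## 4 Algorithms and Analyses

PAYBACK follows one copy of BASE, called the *leader*, while other copies try to outperform it. Each copy is trained on a random subset of rounds, as in label-efficient prediction [19]. Its recommendations remain useful on the other rounds.

**Lemma 4.1.** *Train a copy of BASE in each of at most $n$ fixed rounds independently with probability $w$. Let $\xi_t$ indicate training and let $(b_t,a_t)$ be the pending pair. For every $u\in\Pi$, with sums over these rounds,*
$$
\mathbb E\max_m\sum_{t\le m}\big(\ell_t(b_t)-\ell_t(u)\big)\le\frac{R(wn)}w+2\sqrt{\frac nw},
\qquad
\mathbb E\max_m\sum_{t\le m}\xi_t\big(\ell_t(a_t)-\ell_t(b_t)\big)\le R(wn).
$$
*The first inequality uses only (1).*

Here and below, maxima include the empty sum. Lemmas 4.1–4.3 are proved in Appendix A.

### 4.1 PROBE: Outperforming the Leader on an Interval

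A probe has an interval $\mathcal I$ of length $n$ and a scale $N$ with $R(N)\le n\le N$. Its *target* is $H=R(N)$ and its *stake* is $h=Hn/N$. It keeps an account $W$ of estimated gains over the leader.

> **Algorithm 1: PROBE$(\mathcal I,N)$**
>
> **Initialize:** a fresh copy of BASE, and $W\leftarrow0$.
>
> When called in round $t$, let $b_t$ be the leader's recommendation and $(b_t',a_t')$ the probe's pending pair. Draw $U_t$ uniformly from $[0,1]$.
>
> 1. If $U_t\le h/(2H)$, play $a_t'$ and train the probe's copy.
> 2. If $U_t>1-\max\{W,h\}/(2H)$, run $\mathrm{COMPARE}(b_t,b_t',N)$ and add its output to $W$.
> 3. If neither case occurs, play $b_t$.
>
> The probe closes with a **win** if $W\ge H$. It closes without a win if $W\le-\Lambda h$, or if $\mathcal I$ ends first.

The first two cases are disjoint because $\max\{W,h\}\le H$ while the probe is open.

**Remark 1.** The training rate is fixed, so the probe's copy faces an oblivious sequence. The comparison rate grows with $W$, so a persistent advantage makes the account grow exponentially. The probe can therefore earn $H$ while risking only about $\Lambda h$, which may be polynomially smaller.

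### 4.2 PAYBACK: Restarting after Sufficient Gains

> **Algorithm 2: PAYBACK**
>
> **Initialize:** level $j\leftarrow0$. Repeat the following *stage* until round $T$.
>
> 1. Let $M=2^j$, and call the next $M$ rounds the *window*. Start a fresh leader and set $B\leftarrow0$.
> 2. In each round $t$ of the window:
>    - **Launch.** For each dyadic block $\mathcal I$ starting at $t$, independently draw at most one scale, choosing $N\in\{1,2,4,\dots,M\}$ with probability $p_N=\dfrac{N\,R(M)}{J\,M\,R(N)}$. If $R(N)\le|\mathcal I|\le N$, open PROBE$(\mathcal I,N)$.
>    - **Play.** Toss a fair coin. On heads, train the leader. On tails, call the round *free* and draw $i$ uniformly from $\{0,\dots,J-1\}$. Call the open probe of length $2^i$ if there is one, and otherwise play the leader's recommendation.
>    - **Test.** If a probe wins, add its target to $B$. If $B\ge600J^3R(M)$, *restart*: end the stage and set $j\leftarrow0$.
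> 3. If the window ends without a restart, set $j\leftarrow j+1$.

A stage of level $j$ starts no earlier than round $2^j$, so $j\le J-1$. Each $p_N$ is at most $1/J$, so the launch distribution is well defined. The algorithm stores at most $J+1$ copies of BASE and updates at most one per round.

### 4.3 Analysis of PAYBACK

Fix a stage, condition on the history before it, and truncate its window at $T$. We analyze the *unstopped stage*, which ignores the restart test. The real stage agrees with it up to its own last round $\tau$, which is a stopping time.

Let $\mathcal G$ be generated by the fair coins and by the leader's randomness and signals throughout the unstopped stage. It determines the free rounds and all recommendations $b_t$. The outcomes are fixed and the leader receives nothing from the probes, so conditioning on $\mathcal G$ leaves the law of the remaining randomness unchanged.

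**Step 1: Cost of a Probe.** A probe costs little on any outcome sequence, and its wins correspond to real gains in expectation.

**Lemma 4.2.** *Condition on $\mathcal G$ and on the history through the launch of a probe at or before $\tau$. Let $\mathcal T$ be the rounds up to $\tau$ in which it trains or compares. Then*
$$
\mathbb E\sum_{t\in\mathcal T}\big(\ell_t(x_t)-\ell_t(b_t)\big)\le2\Lambda h-\frac H2\,\mathbb P(\text{it wins by round }\tau).
$$

**Step 2: Success of a Probe.** Let $K=2JH$. Call a dyadic block $\mathcal I\subseteq[1,T]$ with $R(N)\le|\mathcal I|\le N$ *profitable at scale $N$* if, for some $u\in\Pi$, the partial sums
$$
D_m=\sum_{t\in\mathcal I,\ t\le m,\ t\text{ free}}\big(\ell_t(b_t)-\ell_t(u)\big)
$$
never fall below $-14J^2K$ and end at or above $7JK$. This property is determined by $\mathcal G$.

**Lemma 4.3.** *Given $\mathcal G$ and the history through its launch, a probe of scale $N$ on a block profitable at scale $N$ wins in the unstopped stage with probability at least $1/2$.*

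**Step 3: Stage Regret.** If the comparator is constant, Lemma 4.2 shows that a restart comes with negative regret. If the comparator switches, large regret of the leader creates many profitable blocks, and Lemma 4.3 forces the stage to end.

**Lemma 4.4.** *Suppose that a fixed comparator sequence has $s$ segments in the window. Let $\mathcal R=\sum_{t\le\tau}(\ell_t(x_t)-\ell_t(u_t))$ be the regret of the stage.*

*(a) If $s=1$, then $\mathbb E\mathcal R\le J^3R(M)\big(50-300\,\mathbb P(\text{restart})\big)$.*

*(b) For every $s$, $\mathbb E\mathcal R\le c_1J^7s\,R(M/s)$, where $c_1$ is universal.*

**Step 4: Total Regret.** The bounds in (a) telescope across stages, however many restarts occur. Windows of the same level are disjoint, so each switch of the comparator requires (b) at most $J$ times. Appendix B proves Lemma 4.4 and Theorem 3.1.

## 5 Applications

### 5.1 Finite Partial Monitoring

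Consider the polyhedron
$$
P=\mathrm{conv}\{\boldsymbol\ell_a:a\in\mathcal A\}+\mathbb R_{\ge0}^{\mathcal Z},
$$
and let $\Pi$ contain one action for each vertex of $P$. A nonnegative linear function attains its minimum over $P$ at a vertex. Hence some action of $\Pi$ is best on any given segment, and restricting comparators to $\Pi$ does not change the switching regret.

Local observability is a condition on neighbors, whereas the reduction compares arbitrary pairs. The next lemma shows that any pair can be compared at no extra loss.

**Lemma 5.1.** *For a globally observable game there is $\kappa\ge1$ with the following property. Every pair $b,b'\in\Pi$ has a distribution $p$ on $\mathcal A$ and a function $y$ with $|y|\le\kappa$ such that*
$$
\sum_ap(a)\,y(a,\Phi(a,z))=\ell(b,z)-\ell(b',z)\quad\text{for all }z.
$$
*If the game is locally observable, one can also ensure that $\sum_ap(a)\boldsymbol\ell_a\le(\boldsymbol\ell_b+\boldsymbol\ell_{b'})/2$ coordinatewise.*

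**Lemma 5.2.** *Let $k=|\Pi|\ge2$. Assumptions 1 and 2 hold with $C=O(\kappa\sqrt{k\log(kT)})$, where $\alpha=1/2$ for locally observable games and $\alpha=2/3$ for globally observable games.*

Appendix C proves these lemmas, Theorem 3.2 and Corollary 3.3.

### 5.2 Linear and Convex Bandits

Under bandit feedback, take $\Pi=\mathcal A$ and $a_t=b_t$. Only (1) needs to be checked, and an ordinary high-probability bound is enough. Call an outcome *null* if it gives all actions the same loss.

**Lemma 5.3.** *Suppose that the game has a null outcome. Suppose also that for each horizon $n\le T$, an algorithm has regret at most $C'\sqrt n$ against any fixed action with probability at least $1-1/n$. Then restarting it with doubling horizons gives (1) with $R(n)=4(C'+2)\sqrt n$. If the hypothesis holds against adaptive adversaries, so does the conclusion.*

The proof is in Appendix C. The hypothesis holds with $C'=\widetilde O(d)$ for bounded linear losses on a compact subset of $\mathbb R^d$ [20]. It holds with $C'=\widetilde O(\mathrm{poly}(d))$ for bounded convex losses on a convex body in $\mathbb R^d$ [21]. In both cases the zero function is a null outcome, so Theorem 3.1 applies after rescaling losses to $[0,1]$.

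**Corollary 5.4.** *Against an oblivious adversary, and simultaneously for all $S$, PAYBACK attains switching regret $\widetilde O(d\sqrt{ST})$ for linear bandits and $\widetilde O(\mathrm{poly}(d)\sqrt{ST})$ for convex bandits.*

## 6 Conclusion

The static class of a finite partial monitoring game determines its switching regret, and the learner need not know the number of switches. The same reduction applies to any problem with a suitable static algorithm and pairwise comparisons. The restriction to oblivious adversaries is necessary [13]. Our bounds hold in expectation, and we have not optimized the logarithmic factor. It remains open whether that factor can be removed, and whether Assumption 2 can be dropped for games with infinitely many outcomes.

## Appendix A: Analysis of PROBE

### A.1 Proof of Lemma 4.1

Given the training rounds, the copy faces a fixed outcome sequence of length $\sum_t\xi_t$. By concavity, $\mathbb ER(\sum_t\xi_t)\le R(wn)$. Together with (2), this proves the second inequality.

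For the first, let $r_t=\ell_t(b_t)-\ell_t(u)$, which is determined before $\xi_t$ is drawn. Write
$$
\sum_{t\le m}r_t=\frac1w\sum_{t\le m}\xi_tr_t+\sum_{t\le m}\Big(1-\frac{\xi_t}w\Big)r_t .
$$
By (1), the first term has expected maximum at most $R(wn)/w$. The second is a martingale with second moment at most $n/w$. Doob's $L^2$ inequality bounds its expected maximum by $2\sqrt{n/w}$. ∎

### A.2 Constants and notations

Fix a probe, and condition on $\mathcal G$ and the history through its launch. In the rest of this appendix, sums range over the free rounds of $\mathcal I$. Let $W_t$ be the account after round $t$, and put
$$
A_t=\max\{W_{t-1},h\},\qquad g_t=\ell_t(b_t)-\ell_t(b_t').
$$
Let $\xi_t$ and $\chi_t$ indicate training and comparison, and let $Y_t$ be the comparison's output. In a free round in which the probe is open, $\xi_t$ and $\chi_t$ have conditional means $w=h/K$ and $A_t/K$.

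To apply Lemma 4.1, imagine that the probe's copy continues to be trained by the same rule until $\mathcal I$ or the game ends. This changes nothing before the probe closes.

From $H\le n\le N$, $\alpha\ge1/2$ and $H\ge2\sqrt N$, we obtain
$$
\frac{H^2}N\le h,\qquad R(wn)\le R\Big(\frac{n^2}N\Big)=H\Big(\frac nN\Big)^{2\alpha}\le h,\qquad 2\sqrt{\frac nw}=2\sqrt{2JN}\le K.\tag{4}
$$

Define the strictly increasing concave function
$$
\phi(x)=\begin{cases}x/h,&x\le h,\\ 1+\ln(x/h),&x>h.\end{cases}
$$
It satisfies $\phi(0)=0$, $\phi(-\Lambda h)=-\Lambda$ and $\phi(H)=1+\ln(N/n)\le J$. Its derivative is $1/\max\{x,h\}$. With $A=\max\{x,h\}$, we therefore have $|\phi'(x+y)-\phi'(x)|\le|y|/(Ah)$. Integration and concavity give, for all real $x$ and $y$,
$$
\frac yA-\frac{y^2}{2Ah}\le\phi(x+y)-\phi(x)\le\frac yA .\tag{5}
$$

### A.3 Proof of Lemma 4.2

Let $\sigma$ be the earlier of $\tau$ and the round in which the probe closes. By (4), $|Y_t|\le h$, so
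$$
W_\sigma\ge H\,\mathbb I\{\text{win by round }\tau\}-(\Lambda+1)h.\tag{6}
$$
In particular, $\phi(W_\sigma)\ge-(\Lambda+1)$. The upper bound in (5) then gives
$$
-(\Lambda+1)\le\mathbb E\sum_{t\le\sigma}\frac{\chi_tY_t}{A_t}=\frac1K\,\mathbb E\sum_{t\le\sigma}g_t.\tag{7}
$$

By Lemma 4.1, (4) and (7), the training rounds contribute
$$
\mathbb E\sum_{t\le\sigma}\xi_t\big(\ell_t(a_t')-\ell_t(b_t')\big)-\frac hK\,\mathbb E\sum_{t\le\sigma}g_t\le h+(\Lambda+1)h.
$$
By Assumption 2, the comparison rounds contribute at most
$$
\mathbb E\sum_{t\le\sigma}\chi_t\Big(-\frac{g_t}2+\frac HN\Big)\le-\frac12\,\mathbb EW_\sigma+h.
$$
Add the two bounds and apply (6). The total coefficient of $h$ is $2+\frac32(\Lambda+1)\le2\Lambda$. ∎

### A.4 Proof of Lemma 4.3

Let $u$ witness profitability, and let $\sigma$ be the closing round in the unstopped stage. Define
$$
E=\max_m\sum_{t\le m}\big(\ell_t(b_t')-\ell_t(u)\big),\qquad
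Z=\sum_{t\le\sigma}\Big(\frac{\chi_tY_t}{A_t}-\frac{g_t}K\Big),\qquad
Q=\sum_{t\le\sigma}\frac{\chi_tY_t^2}{2A_th}.
$$
Since $\sum_{t\le\sigma}g_t\ge D_\sigma-E$, the lower bound in (5) yields
$$
\phi(W_\sigma)\ge\frac{D_\sigma}K-X,\qquad\text{where }X=\frac EK+|Z|+Q\ge0.\tag{8}
$$

Lemma 4.1 and (4) give $\mathbb EE\le h/w+K=2K$. The variable $Z$ is a stopped martingale, and the conditional second moment of $Y_t$ is at most $H^2/N$. Hence
$$
\mathbb EZ^2\le\frac{nH^2}{NKh}=\frac1{2J},\qquad \mathbb EQ\le\frac{nH^2}{2NKh}=\frac1{4J}.
$$
Thus $\mathbb EX\le3$, and $X\le6$ with probability at least $1/2$.

On this event, (8) gives $\phi(W_\sigma)\ge-14J^2-6>-\Lambda$, so the probe did not close by reaching $-\Lambda h$. If it did not win, then $\sigma$ is the last round of $\mathcal I$. In that case (8) gives $\phi(W_\sigma)\ge7J-6\ge\phi(H)$. This means $W_\sigma\ge H$, a contradiction. ∎

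## Appendix B: Analysis of PAYBACK

### B.1 Proof of Lemma 4.4

**Overhead.** We first compare the played actions with the leader's recommendations. Training the leader costs at most $R(M)$ in expectation, by Lemma 4.1.

For each length $n$ and scale $N$, the expected total stake of the launched probes is at most
$$
\frac Mn\cdot p_N\cdot\frac{nR(N)}N=\frac{R(M)}J .
$$
There are at most $J^2$ such pairs. Summing Lemma 4.2 over probes bounds their total cost by $2\Lambda JR(M)-\frac12\mathbb EB$, where $B$ is evaluated at round $\tau$. A restart requires $B\ge600J^3R(M)$, so
$$
\mathbb E\sum_{t\le\tau}\big(\ell_t(x_t)-\ell_t(b_t)\big)\le J^3R(M)\big(43-300\,\mathbb P(\text{restart})\big).\tag{9}
$$

**Part (a).** Apply Lemma 4.1 to the leader with $w=1/2$. Against a constant comparator, its recommendations have expected regret up to $\tau$ at most $2R(M/2)+2\sqrt{2M}\le4R(M)$. Adding (9) proves the claim.

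**Part (b).** Put $r_t=\ell_t(b_t)-\ell_t(u_t)$. Both $r_t$ and the event $\{t\le\tau\}$ are determined before the fair coin of round $t$. Therefore
$$
\mathbb E\sum_{t\le\tau}r_t=2\,\mathbb EF_\tau,\qquad\text{where }F_m=\sum_{t\le m,\ t\text{ free}}r_t.\tag{10}
$$
The path $F$ is determined by $\mathcal G$ and has increments in $[-1,1]$.

Let $N$ be the smallest power of two with $N\ge M/s$. Then $N\le M$ and $H=R(N)\le2R(M/s)$. Set $K=2JH$ and $G=14J^2K$. Cut the window after every $N$ rounds and at every switch of the comparator. This gives at most $M/N+s\le2s$ *pieces*. Each has length at most $N$ and a constant comparator.

Divide each piece as follows. Let $m_0$ be the round just before the piece. Let $e$ be the first round of the piece after $m_0$ with
$$
F_e-\min_{m_0\le m\le e}F_m\ge G.
$$
Call $(m_0,e]$ an *ascent*, replace $m_0$ by $e$, and repeat until no such $e$ exists. The path gains less than $G+1$ over an ascent. It gains less than $G$ over a proper prefix of an ascent, and over any prefix of the remainder of the piece.

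*Every ascent contains a profitable block.* Let $m$ attain the minimum above. The interval $(m,e]$ is a disjoint union of at most $2J$ dyadic blocks, so $F$ gains at least $G/(2J)=7JK$ over one of them, say $\mathcal I$. On $[m,e]$ the path is at least $F_m$, and on $[m,e)$ it is below $F_m+G$. Hence the partial sums within $\mathcal I$ are at least $-G$. Finally, $H\le7JK\le|\mathcal I|\le N$. So $\mathcal I$ is profitable at scale $N$.

Choose one such block in each ascent by a fixed rule, and list them in time order as $\mathcal I_1,\mathcal I_2,\dots$. They are disjoint and determined by $\mathcal G$. Let $\nu$ count those that start at or before $\tau$. At most $\nu$ ascents end by round $\tau$, so
$$
F_\tau\le(G+1)(\nu+2s).\tag{11}
$$

*Few of these blocks are reached.* Let $\omega_i$ indicate that, in the unstopped stage, a probe of scale $N$ is launched on $\mathcal I_i$ and wins. Given $\mathcal G$, the event $\{\nu\ge i\}$ is determined before $\mathcal I_i$ starts. Lemma 4.3 therefore gives
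$$
\mathbb E\sum_{i\le\nu}\omega_i\ge\frac{p_N}2\,\mathbb E\nu .
$$
Each win with $i<\nu$ adds $H$ to $B$ before round $\tau$, while $B$ is still below the threshold. Since $H\le R(M)$,
$$
\sum_{i\le\nu}\omega_i\le\frac{600J^3R(M)}H+1\le\frac{601J^3R(M)}H .
$$
Using $Hp_N=NR(M)/(JM)$, we obtain $\mathbb E\nu\le1202J^4M/N\le1202J^4s$.

Also $G+1\le29J^3H\le58J^3R(M/s)$. Substituting both bounds into (11) gives $\mathbb EF_\tau=O(J^7sR(M/s))$. Equations (9) and (10) complete the proof. ∎

### B.2 Proof of Theorem 3.1

Fix a comparator sequence with at most $S$ segments, and define $\Psi(j)=150J^3R(2^j)$. Since $\sqrt2\le2^\alpha\le2$,
$$
\Psi(j+1)-\Psi(j)\ge50J^3R(2^j),\qquad \Psi(j+1)\le300J^3R(2^j).
$$

Consider a stage of level $j$, with $M=2^j$. Let $j'=0$ if it restarts and $j'=j+1$ otherwise. Conditionally on the history before the stage,
$$
\mathbb E[\Psi(j')-\Psi(j)]\ge J^3R(M)\big(50-300\,\mathbb P(\text{restart})\big).
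$$
In every case we also have $\Psi(j')-\Psi(j)\ge-\Psi(j)\ge-150J^3sR(M/s)$. The two parts of Lemma 4.4 thus imply
$$
\mathbb E\mathcal R\le\mathbb E[\Psi(j')-\Psi(j)]+(c_1+150)\,J^7\,C\,s^{1-\alpha}M^\alpha\,\mathbb I\{s\ge2\}.\tag{12}
$$
Sum (12) over the stages, of which there are at most $T$, and take expectations. The first terms telescope to at most $150J^3R(2T)$.

For the second terms, fix a level $j$. Each stage of that level is immediately preceded by full stages of levels $0,\dots,j-1$, of total length $2^j-1$. So the first such stage starts no earlier than round $2^j$, and successive ones start at least $2^j$ rounds apart. Their windows are therefore disjoint, and there are at most $T/2^j$ of them.

Over the level-$j$ stages with $s\ge2$, it follows that $\sum M\le T$ and $\sum s\le2\sum(s-1)\le2S$. Hölder's inequality gives
$$
\sum s^{1-\alpha}M^\alpha\le(2S)^{1-\alpha}T^\alpha .
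$$
Summing over the $J$ levels proves the theorem. ∎

## Appendix C: Analysis of the Applications

### C.1 Proof of Lemma 5.1

The polyhedron $P$ is full-dimensional and contains no line. Its inner normal cone at $\boldsymbol\ell_a$ is the cone generated by $\mathcal C_a$. Hence vertices of $P$ correspond to Pareto optimal actions, and the endpoints $a,a'$ of a bounded edge are neighbors.

Such an edge is the set of minimizers over $P$ of some outcome distribution $\theta\in\mathcal C_a\cap\mathcal C_{a'}$. If $\mathcal C_a\cap\mathcal C_{a'}\subseteq\mathcal C_c$, then $c$ is optimal under $\theta$, so $\boldsymbol\ell_c$ lies on the edge. In a locally observable game, the function in (3) can therefore be supported on actions whose loss vectors lie on the edge.

If $b=b'$, play $b$ and take $y=0$. Otherwise let $v=(\boldsymbol\ell_b+\boldsymbol\ell_{b'})/2$, and let $\mathcal F$ be the face of $P$, possibly $P$ itself, that contains $v$ in its relative interior. Both $\boldsymbol\ell_b$ and $\boldsymbol\ell_{b'}$ are vertices of $\mathcal F$.

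The vertices and bounded edges of a polyhedron without lines form a connected graph. Summing (3) along a path in $\mathcal F$ gives a function $f$ with
$$
\sum_cf(c,\Phi(c,z))=\ell(b,z)-\ell(b',z)\quad\text{for all }z.
$$
In the globally observable case, take $p$ uniform and $y(c,\cdot)=f(c,\cdot)/p(c)$.

In the locally observable case, $f$ is supported on $\mathcal A_{\mathcal F}=\{c:\boldsymbol\ell_c\in\mathcal F\}$. Let $\bar v\in\mathcal F$ be the average loss vector of these actions. Since $v$ is in the relative interior, $v=\epsilon\bar v+(1-\epsilon)v'$ for some $\epsilon\in(0,1)$ and $v'\in\mathcal F$. By the definition of $P$, some distribution $p'$ has $\sum_cp'(c)\boldsymbol\ell_c\le v'$.

The distribution $p=\epsilon\,\mathrm{Unif}(\mathcal A_{\mathcal F})+(1-\epsilon)p'$ then has expected loss vector at most $v$ and is positive on $\mathcal A_{\mathcal F}$. Take $y(c,\cdot)=f(c,\cdot)/p(c)$ on $\mathcal A_{\mathcal F}$ and zero elsewhere. There are finitely many pairs, so a common bound $\kappa$ exists. ∎

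### C.2 Proof of Lemma 5.3

Fix a horizon $n$ and $m\le n$. Replacing all outcomes after round $m$ by the null outcome leaves the first $m$ rounds unchanged and adds no regret. So the regret at round $m$ exceeds $C'\sqrt n$ with probability at most $1/n$.

Apply a union bound over the at most $\sqrt n$ positive multiples of $\lceil\sqrt n\rceil$ up to $n$. With probability at least $1-1/\sqrt n$, every prefix has regret at most $(C'+1)\sqrt n$. The regret never exceeds $n$, so its expected maximum is at most $(C'+2)\sqrt n$.

With doubling horizons, the maximum over prefixes is at most the sum of the maxima within the runs. The claim follows from $\sum_{2^i\le n}2^{i/2}\le4\sqrt n$. Each step applies equally to adaptive adversaries. ∎

### C.3 Proof of Lemma 5.2

**Comparison.** In a locally observable game, play from $p$ and return $y$. Assumption 2 holds with $\alpha=1/2$ and any $C\ge\kappa$.

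In a globally observable game, let $\gamma=N^{-1/3}$. With probability $\gamma$, play from $p$ and return $y/\gamma$. Otherwise play $b$ or $b'$ with equal probability and return zero. The output is unbiased, with $|Y|\le\kappa N^{1/3}$ and $\mathbb EY^2\le\kappa^2N^{1/3}$. The extra expected loss is at most $N^{-1/3}$. Assumption 2 holds with $\alpha=2/3$ and any $C\ge\kappa$.

**Base algorithm.** We feed comparisons to a bandit algorithm, in the manner of reductions for dueling bandits [22]. Exp3.P with $k$ arms and losses in $[0,1]$ has regret $O(\sqrt{kn\log(kn)})$ with probability at least $1-1/n$, also against adaptive adversaries [4; 23, Section 3.2]. Run its doubling version from Lemma 5.3 on $\Pi$.

In round $t$, let $b_t$ be the arm it draws, and let $b_t'$ be an independent draw from the same distribution. Recommend $b_t$. Draw the training action $a_t$ from the distribution of Lemma 5.1 for $(b_t,b_t')$, and let $Y_t(b_t)$ be the resulting value of $y$. Report the loss $(Y_t(b_t)+\kappa)/(2\kappa)$ to Exp3.P. Call this algorithm $\mathrm{BASE}_0$.

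For the analysis, generate the output $Y_t(c)$ for every pair $(c,b_t')$, $c\in\Pi$, before $b_t$ is drawn. This defines an adaptive adversary for Exp3.P, so
$$
\mathbb E\max_{m\le n}\sum_{t\le m}\big(Y_t(b_t)-Y_t(u)\big)=O\big(\kappa\sqrt{kn\log(kT)}\big).
$$
Given the past and $(b_t,b_t')$, the summand has mean $\ell_t(b_t)-\ell_t(u)$ and absolute value at most $2\kappa$. By Doob's inequality, replacing the summands by these means costs at most $4\kappa\sqrt n$. Thus $\mathrm{BASE}_0$ satisfies (1) with bound $C_0\sqrt n$, where $C_0=O(\kappa\sqrt{k\log(kT)})$.

In a locally observable game, $\ell_t(a_t)-\ell_t(b_t)$ has nonpositive mean given the past, because $b_t$ and $b_t'$ have the same conditional law. Doob's inequality bounds the left side of (2) by $2\sqrt n$. So $\mathrm{BASE}_0$ satisfies Assumption 1 with $\alpha=1/2$.

In a globally observable game, fix a horizon $n$. In each round, train $\mathrm{BASE}_0$ with probability $w=n^{-1/3}$, and otherwise play its recommendation. The first inequality of Lemma 4.1 bounds the left side of (1) by $(C_0+2)n^{2/3}$. The left side of (2) is at most the expected number of training rounds, which is $n^{2/3}$. Doubling removes the dependence on the horizon at the cost of a factor of at most four. ∎

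### C.4 Proofs of Theorem 3.2 and Corollary 3.3

**Upper bound.** For $\alpha<1$, combine Theorem 3.1 with Lemma 5.2. For $\alpha=1$, the regret is at most $T$.

**Lower bound.** We use the static lower bounds, which are proved with i.i.d. outcomes [1; 2; 8, Section 37.4]. They give $c_2,n_0>0$ such that, for every $n\ge n_0$ and every randomized learner, some outcome distribution $\theta$ satisfies
$$
\mathbb E\sum_{t\le n}\Big(\langle\boldsymbol\ell_{x_t},\theta\rangle-\min_a\langle\boldsymbol\ell_a,\theta\rangle\Big)\ge c_2n^\alpha .
$$

Split the horizon into $S$ intervals, each of length at least $\lfloor T/S\rfloor\ge n_0$. Once the distributions on earlier intervals are fixed, the algorithm's behavior on the next interval is that of a randomized learner. We can therefore choose a hard distribution for each interval in turn.

The resulting environment has at most $S$ segments and dynamic regret $\Omega(S^{1-\alpha}T^\alpha)$. This regret is an average, over outcome sequences, of the regret against one comparator with at most $S$ segments. Some outcome sequence attains at least the average. This proves the lower bounds in both statements.

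**Stochastic upper bounds.** Conditioning on the outcomes gives an oblivious adversary, so Theorem 3.2 applies to every deterministic comparator. A sequence of optimal actions gives the bounds in $S^\star$ and $L$.

For the bound in $V$, split the horizon into at most $2T/n$ intervals of length at most $n$. On each, use the action that is optimal in its first round. This comparator loses at most $2(n-1)V$ relative to the optimal actions, so the dynamic regret is at most
$$
\widetilde O(Tn^{\alpha-1})+2(n-1)V .
$$
Take $n=\min\{T,\lceil(T/V)^{1/(2-\alpha)}\rceil\}$, with $n=T$ if $V=0$. The bound becomes
$$
\widetilde O\big(V^{\frac{1-\alpha}{2-\alpha}}\,T^{\frac1{2-\alpha}}+T^\alpha\big).
$$
Substituting $\alpha=1/2$ and $\alpha=2/3$ gives the stated rates. ∎
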